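# The Limits of Scale Invariance in Quasi-Newton SQP Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman and Fenyes constructed quasi-Newton updates for equality constrained minimization that need no extra gradient evaluation, and observed that they are not scale invariant. We show that such a loss is unavoidable. Consider any deterministic method, with unlimited memory, that is unaffected by shifts of the variables and objective, satisfies the linearized constraints at each step, and evaluates functions and gradients only at its iterates. Require the standard local theorem: from a sufficiently good starting point and matrix, every step reduces the error by a prescribed factor, and convergence is superlinear.

No method that obeys this theorem at all regular solutions is invariant under scaling of both the variables and the objective. For a given constraint matrix and Lagrangian Hessian, an affine invariant method obeying it exists if and only if the Hessian of the optimal value function is positive or negative definite. With a second gradient per iteration, one always exists.

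We also derive a parameter-free, affine invariant BFGS update. Under linear independence, the strong second order condition and Lipschitz second derivatives, it converges locally and Q-superlinearly from any positive definite matrix, at an explicit rate. This result allows inequality constraints without strict complementarity.

**Key Words.** constrained optimization, quasi-Newton method, sequential quadratic programming, scale invariance, least change update, superlinear convergence.

**Subject Classification.** AMS/MOS: 65K05, 90C53, 90C55.

**Abbreviated Title.** limits of scale invariance

## 1. The Invariance Problem

We study the effect of a change of units on quasi-Newton methods for

$$\min_x f(x)\quad\text{subject to}\quad c(x)=0, \tag{NEP}$$

where $f:R^n\to R$, $c:R^n\to R^t$ and $1\le t<n$. Throughout, $f$ and $c$ have locally Lipschitz second derivatives.

Newton's method for (NEP) does not depend on the units of $x$, $f$ or $c$, and the unconstrained BFGS method is equally indifferent to units. Coleman and Fenyes (1988) sought a constrained counterpart of BFGS that avoids the midpoint gradient of earlier methods. They obtained two such updates and remarked that neither is scale invariant. We ask whether any method could have had both advantages.

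Write $g=\nabla f$, $A=[\nabla c_1,\dots,\nabla c_t]$ and $L=f-\lambda^Tc$, and let the columns of $Z$ be a basis for the null space of $A^T$. A first order point $(x^*,\lambda^*)$ is a *regular solution* if $A^*=A(x^*)$ has full rank and $W^*=\nabla_{xx}L(x^*,\lambda^*)$ is positive definite on the null space of $A^{*T}$. We call $(A^*,W^*)$ the *data* of the solution, and put $\varepsilon_k=|x_k-x^*|$.

If $B$ is symmetric and $Z^TBZ\succ0$, define the symmetric $t\times t$ matrix $S=S(B,A)$ by

$$v^TSv=\min\{s^TBs: A^Ts=v\}.$$

We can choose $Z$ and an $n\times t$ matrix $V$ so that

$$Z^TBZ=I,\qquad Z^TBV=0,\qquad A^TV=I. \tag{1.1}$$

In the coordinates $x=Zz+Vv$ we then have $B=\mathrm{diag}(I,S)$ and $A^T=[0\ \ I]$. The matrix $S^*=S(W^*,A^*)$ is the Hessian at $v=0$ of the local optimal value function $\min\{f(x):c(x)=v\}$; see Bertsekas (1982). Regularity places no restriction on its signature.

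### 1.1. Methods and Changes of Units

A *one-gradient method* is any deterministic rule that computes a step $s_k=x_{k+1}-x_k$ with

$$c(x_k)+A(x_k)^Ts_k=0 \tag{1.2}$$

from an initial symmetric matrix $B_0$, the earlier steps, and the values

$$f(x_i)-f(x_0),\quad g(x_i),\quad c(x_i),\quad A(x_i),\qquad i\le k.$$

Where the rule is undefined, the run ends. We assume no secant equation, no continuity, and no bound on storage or arithmetic. The class contains quasi-Newton sequential quadratic programming (SQP) with unit steps, under any rule for damping, skipping or restarting that uses this information.

A *change* $\gamma=(T,N,\sigma)$ consists of nonsingular matrices $T,N$ and a number $\sigma>0$. It acts by

$$\bar x=Tx,\qquad \bar f(\bar x)=\sigma f(x),\qquad \bar c(\bar x)=Nc(x),\qquad \bar B=\sigma T^{-T}BT^{-1}.$$

The *$\gamma$-run* from $(x_0,B_0)$ is obtained by applying the method to the changed problem from $(\bar x_0,\bar B_0)$ and mapping the iterates back by $T^{-1}$. A method is *invariant* under a group $\Gamma$ of changes if the $\gamma$-runs, $\gamma\in\Gamma$, always coincide. It is *affine invariant* if this holds for the group of all changes.

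A method has the *standard property* at a regular solution if for each $\rho>0$ there is a $\delta>0$ for which the following holds. If $\varepsilon_0<\delta$ and $\|B_0-W^*\|<\delta$, then the run does not end before reaching $x^*$, and

$$\varepsilon_{k+1}\le\rho\,\varepsilon_k\quad\text{for all }k, \tag{1.3}$$

$$\varepsilon_{k+1}=o(\varepsilon_k). \tag{1.4}$$

This is the form of local theorem introduced by Broyden, Dennis and Moré (1973). The number $\delta$ may depend on the problem in any way.

The property holds *uniformly over $\Gamma$* if one $\delta$ serves for all $\gamma$-runs, $\gamma\in\Gamma$. For an invariant method uniformity is automatic. In general it asks only that the guarantee be independent of the units, although the iterates may depend on them.

### 1.2. The Main Result

**Theorem 1.1**

*(a) No one-gradient method that is invariant under positive diagonal scalings of the variables and positive scalings of the objective has the standard property at every regular solution.*

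*(b) Let $(A,W)$ be the data of a regular solution, with $S(W,A)$ indefinite or singular. No affine invariant one-gradient method has the standard property on every $C^\infty$ problem with these data.*

*(c) There is an affine invariant one-gradient method that has the standard property at every regular solution where $S^*$ is positive definite or negative definite.*

*(d) There is an affine invariant method satisfying (1.2), and evaluating gradients at two points per iteration, that has the standard property at every regular solution.*

*Parts (a) and (b) remain true if invariance is weakened to uniformity of the standard property over the same group, and (1.4) is weakened to R-superlinear convergence.*

Thus one gradient per iteration, invariance, and the standard property at all regular solutions can be had in pairs but not together.

Section 2 reviews existing methods. Section 3 proves (a) and (b), and determines which symmetry groups a convergent method can have. Section 4 derives a new update and proves (c). Section 5 proves (d).

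## 2. Current Quasi-Newton Methods and Their Invariance

SQP with the ordinary BFGS or DFP update is affine invariant, but its local theory assumes $W^*\succ0$ (Han, 1976; Boggs, Tolle and Wang, 1982). The damped update of Powell (1978) is also invariant. His analysis gives an R-superlinear rate on the assumption that the iterates converge.

Methods designed for a general regular solution use either more information or a fixed scale. Coleman and Conn (1984) evaluate a second gradient; see also Byrd (1990). Nocedal and Overton (1985) compare the Euclidean lengths of two components of the step. Tapia (1988) and Byrd, Tapia and Zhang (1992) add a multiple of $AA^T$ to the Hessian. Coleman and Fenyes (1988) measure the change of the off-diagonal block in a Frobenius norm. Wagner and Todd (2000) derive related least change updates and prove one-step superlinear convergence for one of them.

It is well known that the Broyden and Powell-symmetric-Broyden (PSB) formulas lack full invariance; see Griewank (2012) for Broyden's method. The closest nonexistence result known to us is that of Dai, Jarre and Lieder (2020). They show that affine invariant descent directions for unconstrained minimization generally do not exist when the Hessian is singular or indefinite. In our setting invariant SQP steps do exist, and the obstruction concerns what a method can learn from them.

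All our positive results use the following form of the bounded deterioration argument.

**Lemma 2.1**

*Let $C,\bar\varepsilon,\bar\Psi>0$. Consider an iteration with nonnegative quantities $\varepsilon_k,\Psi_k$. Suppose that whenever $\varepsilon_k\le\bar\varepsilon$ and $\Psi_k\le\bar\Psi$, step $k$ is defined and, for some $d_k\ge0$,*

$$\Psi_{k+1}+d_k\le\Psi_k+C\varepsilon_k,\qquad \varepsilon_{k+1}\le C(\sqrt{d_k}+\varepsilon_k)\,\varepsilon_k. \tag{2.1}$$

*There are $K,\delta>0$, depending only on $C,\bar\varepsilon,\bar\Psi$, such that if $\varepsilon_0\le\delta$ and $\Psi_0\le\bar\Psi/2$, then all steps are defined and*

$$\varepsilon_k\le K2^{-k}\varepsilon_0,\qquad \Psi_k\le\bar\Psi,\qquad \sum d_k\le\Psi_0+2CK\varepsilon_0.$$

*In particular (1.4) holds, and (1.3) holds for any given $\rho$ once $\varepsilon_0$ and $\Psi_0$ are small enough.*

**Proof:** We may assume $C\bar\varepsilon\le1/4$. Let $K\ge1$ bound the sequence $(2C\sqrt{\bar\Psi/k}+1/2)^k$. Choose $\delta$ with $K\delta\le\bar\varepsilon$ and $2CK\delta\le\bar\Psi/2$.

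Suppose the bounds on $\varepsilon_i$ and $\Psi_i$ hold for $i<k$. Summing the first inequality in (2.1) gives

$$\Psi_k+\sum_{i<k}d_i\le\Psi_0+2CK\varepsilon_0\le\bar\Psi.$$

The second, with the arithmetic-geometric mean and Cauchy-Schwarz inequalities, gives

$$\varepsilon_k\le\bigl(C\sqrt{\bar\Psi/k}+1/4\bigr)^k\varepsilon_0\le K2^{-k}\varepsilon_0.$$

This completes the induction. The last assertion follows from the bound on $\sum d_k$ and (2.1). ■

The next theorem is classical. We include the proof because we need this exact form. The SQP step, its multiplier and the gradient difference are given by

$$g+Bs=A\lambda,\qquad c+A^Ts=0,\qquad y=\nabla_xL(x_+,\lambda)-\nabla_xL(x,\lambda),$$

where $+$ marks the next iteration. An update is always skipped when the step is zero.

**Theorem 2.2**

*Fix $G\succ0$, and let $B_+$ be the symmetric solution of $B_+s=y$ nearest to $B$ in the norm $\|G^{-1/2}(\cdot)G^{-1/2}\|_F$. This weighted PSB method has the standard property at every regular solution. It is invariant under all changes for which $T^TGT$ is a multiple of $G$.*

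**Proof:** Such a change multiplies the norm by a constant, which gives the invariance.

For $(x,B)$ near $(x^*,W^*)$ the SQP system is uniformly nonsingular, so $|s|+|\lambda-\lambda^*|=O(\varepsilon)$. Hence $y=\bar Ws$ for a symmetric $\bar W=W^*+O(\varepsilon)$. In the weighted norm,

$$\|B_+-\bar W\|^2+\|B_+-B\|^2=\|B-\bar W\|^2.$$

This gives the first inequality of (2.1), with $\Psi=\|B-W^*\|^2$ and $d=\|B_+-B\|^2$.

Also $\nabla_xL(x_+,\lambda)=(B_+-B)s$ and $c(x_+)=O(\varepsilon^2)$. The Jacobian of the optimality system is nonsingular at $(x^*,\lambda^*)$, so the second inequality follows. Apply Lemma 2.1 with $\bar\Psi$ small. ■

## 3. The Obstruction to Invariance

We work in the coordinates $x=(z,v)$ of (1.1), with $A^T=[0\ \ I]$. Consider the model problem

$$\min\ f_0(x)=\tfrac12|z|^2+\tfrac12v^TSv\quad\text{subject to}\quad v=0,$$

and put $W_\beta=\mathrm{diag}(\beta I,S)$ for $\beta>0$.

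A *symmetry* is a change that maps the model problem to itself. This means $A^TT=NA^T$ and $T^TW_1T=\sigma W_1$, or equivalently

$$T=\mathrm{diag}(\mu O,N),\qquad\sigma=\mu^2,\qquad O^TO=I,\qquad N^TSN=\mu^2S, \tag{3.1}$$

with $\mu>0$. Every symmetry fixes every $W_\beta$. The *dilations* $(\mu I,\mu I,\mu^2)$ are always symmetries.

We call a group of symmetries *collapsing* if, for some unit vector $e\in R^t$, it contains elements with $|Ne|=1$ and arbitrarily small $\mu$.

### 3.1. Two Problems That a Method Cannot Distinguish

Equation (1.2) forces $v$ to converge rapidly, and a method can do nothing about this. Suppose that at some iteration the method decides that its initial curvature in $z$ was wrong. We choose units in which $v$ dominates the error at all earlier iterates, while $z$ dominates at the present one. In those units, all the evidence against $B_0$ can be produced by higher order terms of a problem for which $B_0$ is exact.

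The proof uses the resisting oracle technique of Nemirovsky and Yudin (1983). Adversarial choices of scale also appear in online learning (Ross, Mineiro and Langford, 2013).

Fix a $C^\infty$ function $\chi$ that equals $1$ on $[3/4,5/4]$ and vanishes outside $(1/2,3/2)$.

**Lemma 3.1**

*Let $\nu_1\le1$ and $0<\nu_{j+1}\le\nu_j/4$. Let $\ell_j$ be affine functions on $R^d$ with coefficients bounded by $C\nu_j^{\,j}$. Then*

$$\varphi(\xi)=\sum_j\chi(|\xi|/\nu_j)\,\ell_j(\xi)$$

*is $C^\infty$, vanishes with all its derivatives at $0$, and equals $\ell_j$ where $3\nu_j/4\le|\xi|\le5\nu_j/4$.*

**Proof:** The terms have disjoint supports. On the $j$th support $|\xi|$ is comparable to $\nu_j$, and the derivatives of order $p$ are $O(\nu_j^{\,j-p})$. So every derivative tends to zero faster than any power of $|\xi|$. ■

**Theorem 3.2**

*Let $\Gamma$ be a collapsing group. There is a $C^\infty$ problem $P$, with solution $0$ and data $(A,W_1)$, that has the following property. For every one-gradient method, every $\beta>0$ and every $\rho$ with $0<\rho<|\beta-1|$, at least one of these alternatives holds.*

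*(i) There are starting points arbitrarily near $0$ from which the run on $P$ with $B_0=W_\beta$ satisfies $|x_k|\ge q^k|z_0|>0$ at all its iterates, where $q=(|\beta-1|-\rho)/\beta$.*

*(ii) There is a $C^\infty$ problem $P'$, with solution $0$ and data $(A,W_\beta)$, and a sequence of $\gamma$-runs on $P'$, with $\gamma\in\Gamma$, that start from the exact matrix $W_\beta$ and from points tending to $0$. One step can be chosen in each run so that the ratios $\varepsilon_{k+1}/\varepsilon_k$ have lower limit at least $\rho$.*

**Proof:**

*Step 1: the problem $P$.* Put $\nu_0=1$. For $i\ge1$ choose $\gamma_i\in\Gamma$, with components $\mu_i,O_i,N_i$ as in (3.1), and then $\nu_i$, so that

$$|N_ie|=1,\qquad\mu_i\le(\nu_{i-1}/i)^i,\qquad\nu_i=\frac{\mu_i\nu_{i-1}}{4i^i}. \tag{3.2}$$

Then $\nu_{j+1}\le\nu_j/4$ and $\nu_{j+1}\le\nu_j^{\,j}$. Let $P$ have objective $f_0$ and constraint

$$c(x)=v-\sum_{j\ge1}\chi(|v|/\nu_j)\,\nu_{j+1}e.$$

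By Lemma 3.1, $P$ is smooth and has solution $0$, multiplier $0$ and data $(A,W_1)$.

At a point with $v=\nu_je$, the constraint matrix is $A$ and $c=(\nu_j-\nu_{j+1})e$. By (1.2), the next iterate has $v=\nu_{j+1}e$.

Fix a unit vector $u\in R^{n-t}$. For $a\ge1$, let *run $a$* be the run on $P$ from $x_0=(\nu_{a-1}u,\nu_ae)$ and $B_0=W_\beta$. Its iterates have the form $x_l=(z_l,\nu_{a+l}e)$.

The SQP step with the unmodified matrix $W_\beta$ would give $z_{l+1}=(1-1/\beta)z_l$. Call step $l$ *timid* if

$$|z_{l+1}-(1-1/\beta)z_l|\le\rho|z_l|/\beta, \tag{3.3}$$

and *bold* otherwise. A timid step satisfies $q|z_l|\le|z_{l+1}|\le Q|z_l|$, where $Q=(|\beta-1|+\rho)/\beta$.

If infinitely many runs contain no bold step, then (i) holds. We may therefore assume that run $a$ has a bold step for every large $a$.

*Step 2: changing the units.* Let $k\ge0$ be the index of the first bold step of run $a$, and put $i=a+k$. Apply $\gamma_i$, and write $\bar z_l=\mu_iO_iz_l$.

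Let $q_1=\min(q,1)$ and suppose $a\ge Q$. Since $\nu_{i-1}\le|z_0|\le1$ and the first $k$ steps are timid, (3.2) gives

$$|\bar z_l|\le\nu_{i-1}^{\,i}\quad(l\le k),\qquad|\bar z_k|\ge\mu_iq_1^i\nu_{i-1}=4(iq_1)^i\nu_i. \tag{3.4}$$

Translate the changed iterates by defining

$$w_l=\bar z_l-(1-1/\beta)\bar z_k,\qquad p_l=(w_l,\ \nu_{a+l}N_ie),\qquad l\le k+1.$$

Then $w_k=\bar z_k/\beta$, and boldness says exactly that $|w_{k+1}|>\rho|w_k|$. By (3.4), $\nu_i/|w_k|\to0$ as $a\to\infty$. Therefore

$$p_0\to0,\qquad\liminf_{a\to\infty}\ |p_{k+1}|/|p_k|\ge\rho. \tag{3.5}$$

*Step 3: the problem $P'$.* Select infinitely many large $a$ whose index intervals $[a,i]$ are disjoint. For each selected run, put $\kappa=\frac12\beta|w_k|^2-\frac12|\bar z_k|^2$ and define

$$\ell_{a+l}(z)=\tfrac12|\bar z_l|^2+\kappa-\tfrac12\beta|w_l|^2+(\bar z_l-\beta w_l)^T(z-w_l),\qquad 0\le l<k,$$

$$b_j=\nu_{j+1}N_ie,\qquad a\le j\le i.$$

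All other $\ell_j$ and $b_j$ are zero. Let $P'$ be given by

$$f'(x)=\tfrac12x^TW_\beta x+\sum_j\chi(|x|/\nu_j)\,\ell_j(z),\qquad c'(x)=v-\sum_j\chi(|v|/\nu_j)\,b_j.$$

For $j\le i-1$ we have $\nu_{i-1}^{\,i}\le\nu_j^{\,j}$. By (3.4), the coefficients of $\ell_j$ are therefore at most $C\nu_j^{\,j}$, where $C$ depends only on $\beta$. By Lemma 3.1, $P'$ is $C^\infty$ and has solution $0$, multiplier $0$ and data $(A,W_\beta)$.

*Step 4: comparing the information.* Let $l<k$ and $j=a+l$. Since $a$ is large, (3.4) gives $\nu_j\le|p_l|<5\nu_j/4$. So the sum in $f'$ equals $\ell_j$ near $p_l$.

Also $\nu_i\le|p_k|<\nu_{i-1}/2$ and $\ell_i=0$. So the sum vanishes near $p_k$.

Consequently, for every $l\le k$, with $j=a+l$ and $\bar x_l=(\bar z_l,\nu_jN_ie)$,

$$f'(p_l)=f_0(\bar x_l)+\kappa,\qquad\nabla f'(p_l)=\nabla f_0(\bar x_l),$$

$$c'(p_l)=(\nu_j-\nu_{j+1})N_ie,\qquad\nabla c'(p_l)=A.$$

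Apart from the constant $\kappa$, these are the values at $\bar x_l$ of the problem $P$ changed by $\gamma_i$. Moreover $p_l-\bar x_l$ does not depend on $l$, and $\gamma_i$ fixes $W_\beta$.

By induction on $l$, in the $\gamma_i^{-1}$-run on $P'$ from $(p_0,W_\beta)$ the method receives exactly the input of run $a$, up to iteration $k$. That run therefore begins $p_0,\dots,p_{k+1}$. Now (3.5) gives (ii). ■

The theorem is quantitative. If $\beta>2$, we may take $\rho>1$. Thus a $\Gamma$-invariant method that converges locally superlinearly on $P$ from $W_\beta$ must sometimes *increase* the error on $P'$, although it starts there with the exact Hessian and arbitrarily near the solution.

**Corollary 3.3**

*Let $\Gamma$ be collapsing. No one-gradient method has the standard property uniformly over $\Gamma$ on every $C^\infty$ problem with data $(A,W_\beta)$ and $\beta$ in a neighborhood of $1$. This remains true if (1.4) is weakened to R-superlinear convergence.*

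**Proof:** The property on $P$ excludes (i) for some $\beta\ne1$ near $1$, with $\rho=|\beta-1|/2$. Then (ii) contradicts (1.3) on $P'$ for the factor $\rho/2$. ■

**Proof of Theorem 1.1(a) and (b):** For (a), take $S=0$. The scalings $(\mathrm{diag}(\mu I,I),I,\mu^2)$ form a collapsing group, and Corollary 3.3 applies.

For (b), note first that uniformity over all changes passes from a problem to any changed copy of it, because norms are equivalent. We may therefore use the coordinates (1.1). Since a scaling of $z$ carries $W_1$ to $W_\beta$, the hypothesis also covers the data $(A,W_\beta)$. By Corollary 3.3, it remains to show that the group of all symmetries is collapsing.

If $S$ is singular, take a unit vector $e$ with $Se=0$. Let $N$ fix $e$ and multiply a complementary subspace by $\mu$.

If $S$ is indefinite, there are unit vectors $e,e'$ with

$$e^TSe=e'^TSe'=0,\qquad e^TSe'\ne0.$$

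Let $N=N_\mu$, where

$$N_\mu e=e,\qquad N_\mu e'=\mu^2e',\qquad N_\mu v=\mu v\ \text{ if }\ e^TSv=e'^TSv=0. \tag{3.6}$$

In both cases $N^TSN=\mu^2S$ and $|Ne|=1$ for every $\mu>0$. ■

The updates of Coleman and Fenyes are unaffected by positive rescaling of the constraints and by dilations. A method with these two invariances, and with invariance under diagonal scalings $\bar x=Dx$, is invariant under the scalings used in (a). So no one-gradient method can add the missing invariance to those two and have the standard property at all regular solutions.

### 3.2. Which Symmetries Are Possible

A least change update in a fixed norm, in the sense of Dennis and Schnabel (1979), begins with an inner product. The next result shows that no other construction can admit a larger group of symmetries.

**Theorem 3.4**

*Let $\Gamma$ be a group of symmetries that contains the dilations. The following are equivalent.*

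*(1) There is a $G\succ0$ such that $T^TGT$ is a multiple of $G$ for all $(T,N,\sigma)\in\Gamma$.*

*(2) Some $\Gamma$-invariant one-gradient method has the standard property at every regular solution.*

*(3) Some one-gradient method has the standard property uniformly over $\Gamma$ on every $C^\infty$ problem with data $(A,W_\beta)$ and $\beta$ near $1$.*

**Proof:** Theorem 2.2 shows that (1) implies (2), and (2) clearly implies (3).

Assume (3). Let $\Gamma_1$ be the subgroup with $\sigma=1$. Every element of $\Gamma$ is a dilation times an element of $\Gamma_1$.

Suppose $N$ is unbounded on $\Gamma_1$. Then $|Ne|$ is unbounded for some coordinate vector $e$. Composing with the dilation by $1/|Ne|$ shows that $\Gamma$ is collapsing, contrary to Corollary 3.3.

So the matrices $T$ of $\Gamma_1$ form a bounded group. Averaging $T^TT$ over its compact closure gives the matrix $G$ in (1). ■

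The flat functions in Theorem 3.2 are not essential to the obstruction. It is already visible on a polynomial problem in two variables.

**Corollary 3.5**

*Let $n=2$ and $t=1$. Suppose a one-gradient method is invariant under the scalings $(\mathrm{diag}(\mu,1),1,\mu^2)$ and satisfies the part (1.3) of the standard property at every regular solution. Apply it to*

$$\min\ \tfrac12z^2\quad\text{subject to}\quad v+v^5=0,$$

*with $B_0=\mathrm{diag}(\beta,0)$, where $\beta>0$ and $\beta\ne1$. There is a $\delta>0$ such that it fails to converge R-superlinearly from every starting point with $z_0\ne0$ and $0<|v_0|<\delta$.*

**Proof:** Fix $\rho$ with $0<\rho<|\beta-1|$. If the assertion fails, there are runs with $z_0v_0\neq0$ and $v_0\to0$ that contain a first bold step $k$. Here $v_{l+1}=4v_l^5/(1+5v_l^4)$.

Repeat Steps 2 to 4 with the radii $|v_l|$, selecting runs on widely separated scales. Leave the constraint unchanged, and choose $\mu$ so that $|\bar z_k|=|v_k|^{0.9}$. Then $v_k/w_k\to0$, so (3.5) holds.

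For small $v_0$ we have $|v_{l+1}|^{0.9}\le q_1|v_l|^{0.9}$. Hence, for $l<k$, both $|\bar z_l|$ and $|\bar z_k|$ are at most

$$q_1^{\,l-k}|v_k|^{0.9}\le q_1^{-1}|v_{l+1}|^{0.9}\le4q_1^{-1}|v_l|^{4.5}.$$

The estimate in Lemma 3.1 now shows that the sum in $f'$ is $C^3$ and vanishes to third order at $0$. So $P'$ has a regular solution with Hessian $B_0$, and (3.5) contradicts (1.3). ■

### 3.3. Secant Formulas

For formulas of the type considered by Coleman and Fenyes, affine invariance leads to a more severe failure.

**Theorem 3.6**

*Let $B_+=U(B,A,A_+,s,y)$ be a formula that commutes with all changes. Suppose that*

$$Z^TB_+s=Z^Ty,\qquad Z^TB_+Z\succ0$$

*whenever $Z^TBZ\succ0$, $A_+=A$ and $A^Ts\ne0$. If $S$ is indefinite, there are a $C^\infty$ problem with data $(A,W_1)$ and starting points $x_0\to x^*$ for which SQP with $B_0=W_1$ gives $|x_2|\to\infty$.*

**Proof:** Take $e,e'$ as in (3.6) and a unit vector $u$. Apply $U$ to

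$$B=W_1,\qquad A_+=A,\qquad s=(0,e+e'),\qquad y=W_1s+(u,0).$$

Let $[M\ \ F]$ be the $z$-rows of the result. Then $F(e+e')=u$. Exchanging $e$ and $e'$ if necessary, we may assume $Fe'\ne0$.

The symmetry with $T=\nu\,\mathrm{diag}(\mu I,N_\mu)$ and $\sigma=\nu^2\mu^2$ changes the pair $(s,y)$ to

$$\bar s=(0,\ \nu(e+\mu^2e')),\qquad\bar y=W_1\bar s+(\nu\mu u,0).$$

It changes the rows to $[M\ \ \mu FN_\mu^{-1}]$.

Put $\nu_1=1/4$ and $\nu_{j+1}=\nu_j^{\,j+1}$. With sums over odd $j$, define

$$f=f_0+\sum\chi(|x|/\nu_{j+1})\,\nu_j\nu_{j+2}\,u^Tz,\qquad c=v-\sum\chi(|x|/\nu_j)\,\nu_{j+1}e'.$$

By Lemma 3.1, this problem is smooth and has the required data.

For large odd $j$ take $\nu=\nu_j$, $\mu=\nu_{j+2}$ and $x_0=(0,\nu_{j+1}e')-\bar s$. The first SQP step is $\bar s$, and the gradient difference is $\bar y$. At $x_1$ we have $c=\nu_{j+1}e'$ and $\nabla_zf=\nu\mu u$. The second step therefore gives

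$$z_2=M^{-1}\Bigl(\frac{\nu_{j+1}}{\nu_{j+2}}Fe'-\nu\mu u\Bigr),$$

whose norm tends to infinity with $j$. ■

A related obstruction explains the lack of invariance of the Broyden and PSB formulas themselves. Here we judge an update along arbitrary sequences of steps, as bounded deterioration arguments do.

Fix a nonsingular matrix $J$. An *update rule* starts from $B_0=J$ and computes $B_k$ in any way from the pairs $(s_i,y_i)$, $i<k$, where $s_i\ne0$. Call it *convergent* if for each $\rho>0$ there is a $\delta(\rho)>0$ such that

$$|\tau|+\sum_i\frac{|y_i-(1+\tau)Js_i|}{|s_i|}\le\delta(\rho)$$

implies that the ratios $|(B_k-(1+\tau)J)s_k|/|s_k|$ are at most $\rho$ and tend to zero. Broyden's update has this property, and so does PSB when $J$ is symmetric.

A matrix $T$ acts by $s\to Ts$, $y\to JTJ^{-1}y$ and $B\to JTJ^{-1}BT^{-1}$. These are the linear changes of variables and equations that fix $J$.

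**Theorem 3.7**

*If a convergent update rule commutes with a group of matrices $T$, then that group preserves an inner product up to scalar factors.*

**Proof:** Multiplying $y$ and $B$ by $J^{-1}$, we may assume $J=I$. If the condition numbers in the group are bounded, the matrices $T/|\det T|^{1/n}$ form a bounded group, and we average as before.

Otherwise choose $T_j$ with condition numbers tending to infinity, and unit vectors $w_j$ with $\|T_j^{-1}\|\,|T_jw_j|=1$. Along a subsequence, $T_j/\|T_j\|\to T_\infty\ne0$ and $w_j\to w$, with $T_\infty w=0$.

Put $\tau=\delta(1)/2$. We construct unit steps $s_k$ with $T_\infty s_k\ne0$, and set $y_k=s_k+\tau w$. Given the earlier steps, choose $j=j(k)$ so large that

$$\sum_{i<k}\frac{\tau|T_jw|}{|T_js_i|}\le\delta(\tau/4),\qquad|w_j-w|<2^{-k-1}.$$

Choose $s_k$ outside the kernel of $T_\infty$, and so near $w_j$ that $|s_k-w|\le2^{-k-1}$ and $\|T_j^{-1}\|\,|T_js_k|\le2$.

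Since $\sum|y_i-(1+\tau)s_i|\le\tau$, convergence of the rule gives $|(B_k-I)s_k|\to\tau$.

On the other hand, transform the first $k$ pairs by $T=T_{j(k)}$ and continue the sequence with copies of $(Ts_k,Ts_k)$. The definition, with $0$ in place of $\tau$, gives

$$|T(B_k-I)s_k|\le(\tau/4)|Ts_k|.$$

Hence $|(B_k-I)s_k|\le\tau/2$ for all $k$, a contradiction. ■

For $n\ge2$, taking $J=I$ shows that no convergent rule is invariant under diagonal scaling of both variables and equations. For symmetric matrices, take $J=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $T=\mathrm{diag}(\mu,1/\mu)$, for which $JTJ^{-1}=T^{-T}$. At this indefinite Hessian, no convergent rule is invariant even under scaling of the variables alone.

## 4. A Variational Derivation of an Invariant Update

### 4.1. The Free Multiplier Update

Section 3 shows that a scale for the constraints must be supplied to a method. A positive definite matrix $B$ carries one in $S(B,A)$, a block that does not affect the equality constrained step. We now derive an update that uses this scale and no other.

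The derivation applies equally when some of the constraints are inequalities $c_i\ge0$, and we allow them in this section.

Given $x$ and $B\succ0$, let $s$ minimize $g^Ts+\frac12s^TBs$ subject to the linearized constraints. Let $\lambda$ be its multiplier and $x_+=x+s$. Let $\Lambda$ be the set of vectors $\lambda'$ such that, for each inequality,

$$\lambda_i'\ge0,\qquad\lambda_i'\,(c+A^Ts)_i=0.$$

For (NEP), $\Lambda=R^t$. The usual gradient difference has the same multiplier in both terms. We leave one of them free:

$$y(\lambda')=\nabla_xL(x_+,\lambda')-\nabla_xL(x,\lambda)=Bs+g_+-A_+\lambda'. \tag{4.1}$$

We measure change by the function of Byrd and Nocedal (1989),

$$D(X,B)=\mathrm{tr}(B^{-1}X)-\ln\det(B^{-1}X)-n.$$

The Free Multiplier Update is

$$B_+=\arg\min\{D(X,B):\ X\succ0,\ \ Xs=y(\lambda')\text{ for some }\lambda'\in\Lambda\}. \tag{FMU}$$

If $s=0$ or the feasible set is empty, we take $B_+=B$. Otherwise the minimizer exists and is unique. Indeed, the secant condition defines a closed convex set, and $D(\cdot,B)$ is strictly convex with compact level sets in the positive definite cone.

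The update is affine invariant, provided that changes act on the inequalities by positive scalings. To see this, note that a change maps $y(\lambda')$ to $\sigma T^{-T}y(\lambda')$ and maps $B^{-1}X$ to a similar matrix.

Fletcher (1991) proved that if $s^T\tilde y>0$, then $D(X,B)$ is minimized subject to $Xs=\tilde y$ by the BFGS matrix

$$X=B-\frac{Bss^TB}{s^TBs}+\frac{\tilde y\tilde y^T}{s^T\tilde y}. \tag{4.2}$$

So the FMU is a BFGS update with a particular choice of multiplier. For equality constraints the choice is explicit. With $H=B^{-1}$ and $y=y(\lambda)$, put

$$E=A_+(A_+^THA_+)^{-1}A_+^T,\qquad\hat y=y-EHy,$$

$$a=\hat y^TH\hat y,\qquad b=s^T\hat y,\qquad\theta=s^TEs.$$

**Theorem 4.1**

*For (NEP), suppose $A_+$ has full rank and $A_+^Ts\ne0$. Then, whatever the sign of $s^Ty$, the FMU is the positive definite matrix (4.2) with*

$$\tilde y=\hat y+\frac{\omega-b}{\theta}Es,\qquad\omega=\frac\theta2+\sqrt{\frac{\theta^2}4+\theta a+b^2}.$$

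*If $A_+^Ts=0$ and $s^Ty>0$, it is (4.2) with $\tilde y=\hat y$. In both cases $Z_+^TB_+s=Z_+^Ty$.*

**Proof:** The admissible vectors are $\tilde y=\hat y+A_+u$, $u\in R^t$, with $\omega=s^T\tilde y>0$. At the matrix (4.2), $D$ equals

$$\tilde y^TH\tilde y/\omega-\ln\omega$$

plus a constant. Since $A_+^TH\hat y=0$,

$$\tilde y^TH\tilde y=a+u^TA_+^THA_+u,\qquad\omega=b+u^TA_+^Ts.$$

If $A_+^Ts=0$, the best choice is $u=0$.

Otherwise $\theta>0$. For fixed $\omega$ the best choice is $A_+u=(\omega-b)Es/\theta$. It remains to minimize

$$\frac{a+(\omega-b)^2/\theta}{\omega}-\ln\omega$$

over $\omega>0$. This function tends to infinity at both ends. Its derivative vanishes when $\omega^2-\theta\omega=\theta a+b^2$, and this equation has exactly one positive root. ■

Like the cubic of Coleman and Fenyes, this quadratic is always solvable when the step leaves the null space. Here there is no choice of root to make.

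The same quadratic occurs in the soft quasi-Newton update of Berglund, Zhang and Johansson (2024), which was designed for noisy unconstrained problems. Their penalty parameter corresponds to $1/\theta$, which in our setting is determined by $B$, $A_+$ and $s$.

### 4.2. Local Convergence

Let $(x^*,\lambda^*)$ be a first order point at which the active constraint gradients are linearly independent. Let $\mathcal I$ consist of the equalities and of the inequalities with $\lambda_i^*>0$. Let $Z$ be an $n\times m$ orthonormal basis for the null space of $A_{\mathcal I}^{*T}$.

We assume the strong second order condition $Z^TW^*Z\succ0$. For (NEP) this is just regularity. By Debreu (1952), $W^*+\alpha A_{\mathcal I}^*A_{\mathcal I}^{*T}\succ0$ for large $\alpha$. So there are matrices $X$ with

$$X\succ0,\qquad Z^TX=Z^TW^*. \tag{4.3}$$

Write $|s|_B=(s^TBs)^{1/2}$.

**Theorem 4.2**

*Under these assumptions, let $X$ satisfy (4.3), let $B_0$ be any positive definite matrix, and put $\Psi_0=D(X,B_0)$. For every $\eta>0$ there is a $\delta>0$, depending on the problem, $X$, $\eta$ and an upper bound for $\Psi_0$, such that the following holds when $\varepsilon_0\le\delta$.*

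*SQP with unit steps and the FMU is well defined, and skips no update before reaching $x^*$. The matrices $B_k$ and $B_k^{-1}$ are bounded, $x_k\to x^*$ Q-superlinearly, and*

$$|s_k|_{B_k}\le\Bigl[\exp\Bigl(\frac{3\Psi_0+\eta}{k}\Bigr)-1\Bigr]^{k/2}|s_0|_{B_0},\qquad k\ge1. \tag{4.4}$$

*The quantities $|s_k|_{B_k}$ and $\varepsilon_k$ agree up to factors independent of $k$. Moreover, (1.3) holds for any given $\rho$ once $\varepsilon_0$ and $\Psi_0$ are small enough.*

**Proof:** We verify (2.1) with $\Psi_k=D(X,B_k)$ and $d_k=D(B_{k+1},B_k)$.

Fix $\bar\Psi>2\Psi_0$ and a closed ball $\mathcal N$ about $X$ inside the positive definite cone. Let $\Psi'$ be the maximum of $D(X',B)$ over $X'\in\mathcal N$ and $D(X,B)\le\bar\Psi$. The set

$$\mathcal K=\{B\succ0: D(X',B)\le\Psi'\text{ for some }X'\in\mathcal N\}$$

is compact. All constants below are uniform over $\mathcal K$.

We use the theorem of Robinson (1980). Under linear independence and the strong second order condition, the optimality system has a locally unique solution, which is a Lipschitz function of perturbations of the data. It has two consequences.

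- **(R1)** For $B\in\mathcal K$ and $(g,c,A)$ near their values at $x^*$, the solution and multiplier of the quadratic program are Lipschitz in $(g,c,A)$. At those values they equal $(0,\lambda^*)$. Uniformity in $B$ follows by treating $B$ as a parameter and covering $\mathcal K$ by finitely many neighborhoods.
- **(R2)** If $(x,\lambda')$ is near $(x^*,\lambda^*)$ and satisfies the optimality conditions with $g(x)-r$ and $c(x)-r'$ in place of $g(x)$ and $c(x)$, where $r,r'$ are small, then $|x-x^*|\le C(|r|+|r'|)$.

Consider one iteration with $D(X,B)\le\bar\Psi$ and $\varepsilon=|x-x^*|$ small. By (R1), $|s|+|\lambda-\lambda^*|=O(\varepsilon)$. If $s=0$, then $x=x^*$ by (R2) and there is nothing to prove. Assume $s\ne0$.

*The change in the matrix.* Taylor's theorem gives $y(\lambda)=W^*s+O(\varepsilon|s|)$. By (4.3), $(X-W^*)s=A^*u$ for a vector $u=O(|s|)$ supported on $\mathcal I$.

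The inequalities in $\mathcal I$ have multipliers $\lambda_i$ bounded away from zero, so $\lambda-u\in\Lambda$. Also

$$y(\lambda-u)=y(\lambda)+A_+u=Xs+O(\varepsilon|s|).$$

A symmetric correction of $X$ therefore gives a matrix $X'=X+O(\varepsilon)$ in $\mathcal N$ that is feasible in (FMU). In particular, the update is not skipped.

Direct expansion, followed by the optimality condition for $B_+$, gives the inequality of Bregman (1967):

$$D(X',B)-D(X',B_+)-D(B_+,B)=\mathrm{tr}\bigl[(B^{-1}-B_+^{-1})(X'-B_+)\bigr]\ge0. \tag{4.5}$$

Hence $B_+\in\mathcal K$ and $d\le\Psi'$. The function $D$ is Lipschitz in its first argument on $\mathcal N\times\mathcal K$. Replacing $X'$ by $X$ in (4.5) therefore gives the first inequality of (2.1).

*The new error.* Let $B_+s=y(\lambda')$ with $\lambda'\in\Lambda$. By (4.1),

$$r\doteq(B_+-B)s=g_+-A_+\lambda'.$$

If $\tau_i$ are the eigenvalues of $B^{-1}B_+$, then $d=\sum(\tau_i-1-\ln\tau_i)$. For all $\tau>0$,

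$$\ln\Bigl(1+\frac{(\tau-1)^2}{\tau}\Bigr)\le3(\tau-1-\ln\tau).$$

Indeed, the right side minus the left vanishes at $\tau=1$ and has derivative

$$\frac{(\tau-1)(3\tau^2-4\tau+2)}{\tau(\tau^2-\tau+1)},$$

which has the sign of $\tau-1$. Diagonalizing $B$ and $B_+$ simultaneously, we obtain

$$|r|_{B_+^{-1}}\le(\exp(3d)-1)^{1/2}\,|s|_B. \tag{4.6}$$

Since $d$ is bounded, $|r|\le C\sqrt d\,|s|$.

The vector $\lambda'$ is supported on constraints active at $x^*$. Linear independence and $A_+\lambda'=g_+-r$ give $\lambda'-\lambda^*=O(\varepsilon)$. We may therefore apply (R2) at $x_+$, with $r'=c_+-c-A^Ts=O(|s|^2)$, and obtain

$$\varepsilon_+\le C(\sqrt d+|s|)\,|s|.$$

This gives the second inequality of (2.1). It also gives $\varepsilon\le\varepsilon_++|s|\le C|s|$. Lemma 2.1 now proves every assertion except (4.4).

*The rate.* The zero vector solves the quadratic program with data $(g_+-r,\ c+A^Ts,\ A_+,\ B_+)$, with multiplier $\lambda'$. Let $s'$ solve the same program with $g_+$ in place of $g_+-r$. The two optimality conditions give

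$$(g_+-r)^Ts'\ge0,\qquad(g_++B_+s')^Ts'\le0.$$

Hence $|s'|_{B_+}\le|r|_{B_+^{-1}}$. By (R1), the actual next step differs from $s'$ by $O(|s|^2)$.

Put $q_k=|s_{k+1}|_{B_{k+1}}/|s_k|_{B_k}$. By (4.6),

$$q_k\le(\exp(3d_k)-1)^{1/2}+C\varepsilon_k.$$

The function $\ln(1+q^2)$ has slope at most $1$, so $\ln(1+q_k^2)\le3d_k+C\varepsilon_k$. By Lemma 2.1, for small $\delta$,

$$\sum_k\ln(1+q_k^2)\le3\Psi_0+\eta.$$

Finally, $\ln(\exp(\xi)-1)$ is increasing and concave for $\xi>0$. Jensen's inequality applied to $\xi_i=\ln(1+q_i^2)$, $i<k$, gives (4.4). If some $q_i$ vanishes, then $s_k=0$ and (4.4) is trivial. ■

The bound (4.4) involves only affine invariant quantities. The use of $D$ to obtain a rate of this form is due to Rodomanov and Nesterov (2021), for unconstrained problems. Jin and Yu (2026) give explicit global rates for convex problems with linear equality constraints. Theorem 4.2 is local, but it allows nonlinear constraints and an indefinite $W^*$.

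The next corollary shows that $\Psi_0$ can be made logarithmic in the conditioning and proportional to the number of degrees of freedom.

**Corollary 4.3**

*Let $m\ge1$, $M=Z^TW^*Z$ and $B_0=\alpha I$, where $\alpha\ge\|W^*\|^2\|M^{-1}\|$. Then $X$ can be chosen so that $\Psi_0\le m\ln(\alpha\|M^{-1}\|)$.*

**Proof:** Complete $Z$ to an orthogonal matrix $[Z\ \ Y]$ and put $F=Z^TW^*Y$. In this basis take

$$X=\begin{bmatrix}M&F\\F^T&\alpha I+F^TM^{-1}F\end{bmatrix}.$$

This satisfies (4.3). Since $M^2+FF^T=Z^T(W^*)^2Z$,

$$D(X,\alpha I)=\alpha^{-1}\mathrm{tr}\bigl(M^{-1}Z^T(W^*)^2Z\bigr)-m+\ln(\alpha^m/\det M).$$

The first term is at most $m$, and the last is at most $m\ln(\alpha\|M^{-1}\|)$. ■

**Proof of Theorem 1.1(c):** Let $A_0=A(x_0)$ and $S_0=S(B_0,A_0)$. If $S_0\succ0$, then $B_0\succ0$ and we start the FMU from $B_0$.

If $S_0\prec0$, we start it from $B_0-2A_0S_0A_0^T$. In the coordinates (1.1) this matrix is $\mathrm{diag}(I,-S_0)\succ0$. The construction commutes with every change, since $\bar S_0=\sigma N^{-T}S_0N^{-1}$.

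Suppose $S^*$ is definite. As $(x_0,B_0)\to(x^*,W^*)$, the starting matrix tends to $X=W^*$ or to $X=W^*-2A^*S^*A^{*T}$, and this $X$ satisfies (4.3). So $\Psi_0\to0$, and Theorem 4.2 gives the standard property. ■

We may instead always start from $B_0+A_0(I-S_0)A_0^T$. By the same argument, the resulting method has the standard property at *every* regular solution, and it is invariant under all linear changes of the variables alone. As Theorem 1.1(a) requires, it depends on the units of the objective.

## 5. Invariance with a Midpoint Gradient

In Theorem 3.2, no two gradients are evaluated at the same value of $v$. A midpoint gradient supplies such a pair. The following method is the projected midpoint BFGS method that Coleman and Fenyes used for comparison, which goes back to Coleman and Conn (1984). We only replace its orthonormal bases by invariant ones.

Choose $Z_0,V$ satisfying (1.1) for $B_0$ and $A(x_0)$, and put $M_0=I$. At iteration $k$ compute

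$$V_k=V(A_k^TV)^{-1},\qquad Z_k=Z_0-V_kA_k^TZ_0,\qquad\lambda_k=V_k^Tg_k,$$

$$\hat x_k=x_k-V_kc_k,\qquad h_k=-M_k^{-1}Z_k^T\nabla_xL(\hat x_k,\lambda_k),\qquad x_{k+1}=\hat x_k+Z_kh_k,$$

$$y_k=Z_k^T\bigl[\nabla_xL(x_{k+1},\lambda_k)-\nabla_xL(\hat x_k,\lambda_k)\bigr].$$

Let $M_{k+1}$ be the BFGS update of $M_k$ with the pair $(h_k,y_k)$, skipped if $h_k^Ty_k\le0$. Since $A_k^TV_k=I$ and $A_k^TZ_k=0$, the step satisfies (1.2).

**Proof of Theorem 1.1(d):** Conditions (1.1) determine $V$ uniquely, and $Z_0$ up to an orthogonal factor. Under a change, induction on $k$ gives

$$\bar V_k=TV_kN^{-1},\quad\bar Z_k=\sigma^{-1/2}TZ_kO,\quad\bar h_k=\sigma^{1/2}O^Th_k,\quad\bar M_k=O^TM_kO,$$

for one orthogonal matrix $O$. Hence $\bar x_k=Tx_k$, and the method is affine invariant.

Let $Z_*$ be given by the formula for $Z_k$ at $x^*$, and put $M_*=Z_*^TW^*Z_*$. As $(x_0,B_0)\to(x^*,W^*)$, the matrices $V$ and $Z_0$ stay bounded, $A^{*T}V\to I$ and $M_*\to I$. The constants below are uniform for such starting data.

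Put $\Psi_k=D(M_*,M_k)$ and $d_k=D(M_{k+1},M_k)$. Suppose $\Psi_k\le1$ and $\varepsilon_k$ is small. Then $Z_k-Z_*$, $\lambda_k-\lambda^*$, $\hat x_k-x^*$ and $h_k$ are all $O(\varepsilon_k)$.

It follows that $y_k=M'h_k$ for a symmetric $M'=M_*+O(\varepsilon_k)$. So the update is skipped only if $h_k=0$. Fletcher's theorem and (4.5) give the first inequality of (2.1), as in Theorem 4.2.

Since $Z_*^TA^*=0$ and $c(x_{k+1})=O(\varepsilon_k^2)$, Taylor expansion gives

$$Z_*^TW^*(x_{k+1}-x^*)=Z_k^T\nabla_xL(x_{k+1},\lambda_k)+O(\varepsilon_k^2)=(M_{k+1}-M_k)h_k+O(\varepsilon_k^2),$$

$$A^{*T}(x_{k+1}-x^*)=O(\varepsilon_k^2).$$

The matrix $[W^*Z_*\ \ A^*]$ is uniformly nonsingular. Together with (4.6), this gives the second inequality of (2.1). Since $\Psi_0=D(M_*,I)\to0$, Lemma 2.1 completes the proof. ■

## 6. Discussion

The saving of the midpoint gradient and the loss of invariance observed by Coleman and Fenyes have a common cause. A one-gradient SQP method must decide how much of an observed change in the gradient is due to the range-space step. For that it needs a scale relating the two parts of the step. Theorem 3.2 shows that no amount of memory or computation can reliably extract such a scale from the iterates.

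The Hessian itself supplies the scale exactly when $S^*$ is definite. A positive definite starting matrix also supplies one, and the FMU makes use of it at every regular solution. This does not conflict with Theorem 1.1(b): the neighborhood in Theorem 4.2 depends on $X$ and $B_0$, and is not claimed to be uniform as $B_0$ approaches a singular matrix.

The negative results have definite limits. Theorem 3.2 concerns deterministic methods that satisfy the linearized constraints exactly, and it uses the requirement that every step contract the error. It does not exclude invariant methods with only R-superlinear or multistep guarantees. Although the data with indefinite $S$ form an open set when $t\ge2$, the problems constructed for those data are special. In particular, their multipliers vanish.

The positive results are local and use unit steps. We have not studied the FMU with a line search, and we report no computational tests. With inequality constraints it requires a convex minimization over the multipliers, for which we have given no closed form.
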